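# The Price of Linear Preference Conditioning in Federated Multi-Objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMOPA replaces retraining for each trade-off among $k$ clients by one adapter, TriLoRA, whose weights are affine in the preference vector. We determine how much this substitution can cost. For nonnegative convex losses and unrestricted rank, the worst-case ratio between the optimal FedMOPA objective and the average loss of retraining is exactly
$$\frac{k^2}{(k+1)\,(1-(k+1)^{-k})}.$$
This equals $3/2$ for two clients and always exceeds $k-1$, whereas ignoring the preference altogether has ratio $k$. We then find how much nonlinearity closes the gap. For $0<\lambda\le1$, ratio $1+\lambda$ takes polynomial degree $\Theta(k\sqrt{\log k/\lambda})$ in the preference, or equivalently a product of that many TriLoRA matrices. The constants are absolute. The upper bounds need neither smoothness nor strong convexity, and the lower bounds hold for DPO losses of log-linear policies.

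## 1 Introduction

When conflicting preference data are held by different clients, each weighting of the clients defines its own alignment problem. FedMOPA (Anonymous) serves all weightings with one model, in which a linear layer maps the weights to the core of a low-rank adapter. It is compared with FedAvg, which ignores the weights, and with Local-only, which interpolates the clients' individual models.

The analysis of FedMOPA concerns convergence of training. It leaves open how good the best model of this form is. We therefore ask: *How much can linear preference conditioning lose against retraining, and how nonlinear must a model be to remove that loss?*

An answer has to overcome three difficulties.

- **Challenge 1: Irregular Pareto Sets.** The retrained model can be discontinuous in the preference or escape to infinity, so approximation theorems for smooth maps do not apply.
- **Challenge 2: Small Weights.** The optimal loss can depend on the relative sizes of weights between $1/k^2$ and $1/k$. These scales require different precisions.
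- **Challenge 3: Shared Degree.** A sharp lower bound must prevent a polynomial from serving all scales for the cost of one.

Our approach has three parts. **(i) Gates.** We treat a conditioned model as a decision made after a noisy observation of the preference. **(ii) Adaptive Precision.** We construct an observation that first finds the scale of each weight and then measures it. **(iii) A Multiscale Uncertainty Principle.** We show that the squared degrees needed at different scales add up.

Our contributions are as follows.

- We compute the exact price of linear conditioning for every $k$, and attain it by interpolating $k$ models trained at explicit interior preferences (Theorem 1).
- We determine, up to absolute constants, the degree or depth needed for ratio $1+\lambda$, for all $0<\lambda\le\min(k,k/\log^3k)$ (Theorem 2).

## 2 Preliminaries

### 2.1 Direct Preference Optimization (DPO)

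Write $\operatorname{sp}(t)=\log(1+e^t)$. A log-linear policy has the form $\pi_\theta(y|x)\propto\pi_0(y|x)e^{\langle\theta,\psi(x,y)\rangle}$. Its DPO loss (Rafailov et al., 2023) is a weighted average of terms $\operatorname{sp}(\langle w,\theta\rangle+b)$, so it is nonnegative and convex. Conversely, every such average is a DPO loss: give each term its own prompt with two responses. The offsets $b$ vanish when the reference policy is the base policy $\pi_0$.

### 2.2 Random Preferences

Let $k\ge2$ and let $\alpha$ be uniform on the simplex $\Delta\subset\mathbb R^k$. If $X_1,\dots,X_k$ are independent standard exponential variables with sum $R$, then $X/R$ is uniform on $\Delta$ and independent of $R$. We use the standard identities
$$\mathbb E\,\alpha_i\alpha_j=\frac{1+\delta_{ij}}{k(k+1)},\qquad \Pr(\min_i\alpha_i>t)=(1-kt)^{k-1}\quad(0\le t\le1/k).\tag{1}$$
The all-ones vector is $\mathbf 1$, the standard basis is $e_1,\dots,e_k$, and $c,C$ denote positive absolute constants that may change between occurrences.

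## 3 Methodology

### 3.1 Problem Formulation

Client $i$ has a convex loss $\mathcal L_i:\mathbb R^d\to[0,\infty)$, where $d$ is arbitrary. Define
$$V(x)=\inf_\theta\sum_ix_i\mathcal L_i(\theta),\qquad J^*=\mathbb E\,V(\alpha),\qquad J_p=\inf_{\deg\theta(\cdot)\le p}\mathbb E\sum_i\alpha_i\mathcal L_i(\theta(\alpha)).$$
Thus $J^*$ is the average loss of retraining, and $J_p$ is the optimum of the FedMOPA objective over polynomial maps of degree at most $p$.

**Definition 1** (Price of Conditioning)**.** *The price $\rho(k,p)$ is the least number such that $J_p\le\rho(k,p)J^*$ for all such losses.*

On $\mathbb R_+^k$, the function $V$ is nonnegative, concave, nondecreasing and homogeneous of degree one. Since $V(\alpha)\ge V(\mathbf 1)\min_i\alpha_i$, Eq. (1) gives
$$V(\mathbf 1)\le k^2J^*.\tag{2}$$

### 3.2 Framework

A *gate of degree $p$* is a finite family of polynomials $q_y$ of degree at most $p$ that are nonnegative and sum to one on $\Delta$. We regard $q_y(\alpha)$ as the probability of observing $y$.

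**Lemma 1** (Reduction to Gates)**.**

*(a) Every gate of degree $p$ satisfies $J_p\le\sum_yV(\mathbb E[\alpha q_y(\alpha)])$.*

*(b) Given finitely many nonzero cost vectors $c_y\in\mathbb R_+^k$, put*
$$v^*=\mathbb E\min_y\langle c_y,\alpha\rangle,\qquad v_p=\inf_{\text{gates of degree }p}\mathbb E\sum_yq_y(\alpha)\langle c_y,\alpha\rangle.$$
*There is a sequence of log-linear DPO instances with $\liminf J_p/J^*\ge v_p/v^*$. If $v_p$ is instead defined with the relaxed constraint $\sum_yq_y\ge1$, the instances can have zero offsets.*

#### 3.2.1 Anchored TriLoRA

After absorbing its scaling factor, TriLoRA is $\theta(\alpha)=\theta_0+\mathbf B\mathbf W(\alpha)\mathbf A$ with $\mathbf W$ affine. At unrestricted rank its optimal objective is $J_1$. The gate $q_j=\alpha_j$ suggests the following construction.

> **Algorithm 1** Anchored TriLoRA
> 1. For $j=1,\dots,k$, set $a^{(j)}=(\mathbf 1+e_j)/(k+1)$.
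> 2. Find $\theta^{(j)}$ minimizing $\sum_ia^{(j)}_i\mathcal L_i$. This is a federated problem with fixed weights.
> 3. Output $\theta(\alpha)=\sum_j\alpha_j\theta^{(j)}$.

If each $\theta^{(j)}-\theta_0$ has rank at most $r$, the output is a TriLoRA of rank $kr$. To see this, concatenate the factors and take $\mathbf W(\alpha)=\operatorname{diag}(\alpha_1I_r,\dots,\alpha_kI_r)$.

#### 3.2.2 Degree and Depth

A product of $p$ TriLoRA matrices has degree at most $p$ in $\alpha$. Conversely, any polynomial map of degree at most $p$ can be homogenized on $\Delta$ and written as
$$\mathbf C\alpha^{\otimes p}=[\mathbf C(I_{k^{p-1}}\otimes\alpha)]\cdots(I_k\otimes\alpha)\,\alpha .$$
Each factor is a TriLoRA matrix of sufficiently large rank. So for losses that are convex in the end-to-end product, $\rho(k,p)$ is also the price of $p$ stacked linear TriLoRA layers of unrestricted width and rank.

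## 4 Approximation Analysis

All proofs are in the appendix. We begin with the exact price of a linear conditioner.

**Theorem 1.** *For every $k\ge2$,*
$$\rho(k,0)=k,\qquad\rho(k,1)=\frac{k^2}{(k+1)\,(1-(k+1)^{-k})}.$$
*Algorithm 1 achieves the second guarantee, up to the optimization error in its Step 2. Both ratios are approached by log-linear DPO instances whose reference policy is the base policy.*

The upper bound also holds if the infimum defining $V$ is restricted to rank-$r$ updates. Hence rank-$kr$ TriLoRA is always within $\rho(k,1)$ of retrained rank-$r$ LoRA. More rank cannot improve this guarantee, because the parameters of the hard instances can be placed in a single row, where every retrained update has rank one.

Next, let $p(k,\lambda)$ be the least $p$ with $\rho(k,p)\le1+\lambda$.

**Theorem 2.** *Let $k\ge2$ and $0<\lambda\le k$, and put*
$$M=\min(k,k/\lambda),\qquad D=k\sqrt{\frac{\log(2M)}{\lambda}}.$$
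*Then $p(k,\lambda)\le CD$. If also $\lambda\le k/\log^3k$, then $1+p(k,\lambda)\ge cD$. The lower bound holds for log-linear DPO instances whose reference policy differs from the base policy on one prompt.*

In particular, coming within a factor two of retraining takes degree $\Theta(k\sqrt{\log k})$. For large $k$, any degree up to $\sqrt k$ leaves a price above $k/\log^3k$.

## 5 Comparison with Baselines

Table 1 lists worst-case ratios for the three methods compared in the FedMOPA paper, each trained to optimality.

**Table 1:** Worst-case ratio to retraining.

| Method | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|
| Local-only | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| FedAvg (equal weights) | $2$ | $3$ | $4$ | $k$ |
| FedMOPA (unrestricted rank) | $3/2$ | $16/7$ | $125/39$ | $k-1+o(1)$ |

The last two rows are Theorem 1. For the first, take $\mathcal L_i(\theta)=\theta_i^2+\epsilon\sum_{j\ne i}(\theta_j-1)^2$. Local-only returns $\mathbf 1-\alpha$, whose loss is at least $\sum_i\alpha_i(1-\alpha_i)^2$, while $\theta=0$ shows $J^*\le(k-1)\epsilon$. Moving the training preferences from the vertices to the anchors $a^{(j)}$ thus turns an unbounded ratio into the best possible one.

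## 6 Related Work

Adapters that are affine in the preference appear in Panacea (Zhong et al., 2024), PaLoRA (Dimitriadis et al., 2025) and PARM (Lin et al., 2025). Local-only follows Rewarded Soups (Ramé et al., 2023). The idea of merging models trained on mixed objectives appears in Bone Soups (Xie et al., 2025). Theorem 1 supplies mixtures with an optimal guarantee.

The closest analysis we know is by Dong et al. (2025), who learn polynomial solution paths through the same kind of averaged objective. They assume smoothness and strong convexity. Their explicit degree bounds concern one parameter and a differentiable or analytic path, where faster rates than ours are possible. Our bounds cover every $k$ and all nonnegative convex losses, and come with matching lower bounds.

Polynomial decision rules are studied by Bampou & Kuhn (2011), and Bertsimas & Goyal (2012) bound the price of affine rules in robust problems with uncertain constraints. Kim et al. (2026) and Compton et al. (2026) bound a different resource, the size of a finite set covering all trade-offs. We know of no earlier determination of $\rho(k,1)$ or $p(k,\lambda)$. The identity $\rho(k,0)=k$ is elementary and is included for comparison.

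Several tools are borrowed. The upper bound uses Jackson-type kernels and the increasing concave order (Shaked & Shanthikumar, 2007). Its design is inspired by amplitude estimation (Brassard et al., 2002) and variable-time search (Ambainis, 2010). The lower bound uses Logan's $L^1$ concentration principle (see Donoho & Stark, 1989). It also follows the polynomial method in composing dual witnesses and controlling their tails (Sherstov, 2013; Bun et al., 2018).

## 7 Conclusion

In the worst case, a linear conditioner improves the ratio of FedAvg by less than one, and a constant ratio needs degree or depth of order $k\sqrt{\log k}$. Convergence of training therefore does not by itself deliver the optimal model for each preference.

These are worst-case results for convex losses. They do not predict performance on a particular transformer, and they do not restrict non-polynomial conditioners. The higher-degree construction is an existence result and may have exponentially many parameters. We have not determined the sharp degree for $k/\log^3k<\lambda<k-1$.

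## References

A. Ambainis. Quantum search with variable times. *Theory of Computing Systems*, 2010.

Anonymous. FedMOPA: Federated multi-objective preference alignment for large language models. Manuscript under review.

D. Bampou and D. Kuhn. Scenario-free stochastic programming with polynomial decision rules. *CDC*, 2011.

D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 2012.

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 2002.

M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back. *STOC*, 2018.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

N. Dimitriadis, P. Frossard, and F. Fleuret. Pareto low-rank adapters. *ICLR*, 2025.

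Q. Dong, P. Grigas, and V. Gupta. Beyond discretization: Learning the optimal solution path. *AISTATS*, 2025.

D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 1989.

C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies. arXiv:2604.04144, 2026.

B. Lin et al. PARM: Multi-objective test-time alignment via preference-aware autoregressive reward model. *ICML*, 2025.

R. Rafailov et al. Direct preference optimization. *NeurIPS*, 2023.

A. Ramé et al. Rewarded soups. *NeurIPS*, 2023.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

G. Xie et al. Bone soups: A seek-and-soup model merging approach for controllable multi-objective generation. *ACL*, 2025.

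Y. Zhong et al. Panacea: Pareto alignment via preference adaptation for LLMs. *NeurIPS*, 2024.

## A Appendix

Where an infimum is not attained, "optimal" means optimal up to an arbitrarily small error. In the upper bounds we may assume $J^*>0$, by Eq. (2).

### A.1 Proof of Lemma 1

(a) Choose $\theta_y$ optimal for the weights $\mathbb E[\alpha q_y]$. Apply Jensen's inequality to $\theta(\alpha)=\sum_yq_y(\alpha)\theta_y$.

(b) Use one real parameter $\theta_y$ for each $y$, and write $\Sigma=\sum_y\theta_y$. For $T\to\infty$, take
$$\mathcal L_i(\theta)=e^T\operatorname{sp}(-\Sigma)+\sqrt T\Big(\operatorname{sp}(\Sigma-T)+\sum_y\operatorname{sp}(-\theta_y)\Big)+\sum_yc_{y,i}\operatorname{sp}(\theta_y).$$
Every client's coefficients sum to $(1+o(1))e^T$. Normalizing them to obtain DPO losses therefore changes $J_p/J^*$ by a factor $1+o(1)$. Since $\mathcal L_i(Te_y)=Tc_{y,i}+O(\sqrt T)$, we have $J^*\le(v^*+o(1))T$ and $J_p=O(T)$.

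Let $Tz^{(T)}(\alpha)$ be optimal polynomial maps along a sequence realizing $\liminf J_p/T$. As $\operatorname{sp}(t)\ge\max(t,0)$, the quantities $\mathbb E[\langle c_y,\alpha\rangle|z_y^{(T)}|]$ are bounded. These are norms on a finite-dimensional space, so a subsequence converges uniformly on $\Delta$ to a polynomial map $z$.

The terms weighted by $\sqrt T$ force $z_y\ge0$ and $\sum_yz_y\le1$. The first term forces $\sum_yz_y\ge1$, because $e^T\operatorname{sp}(-aT)/T\to\infty$ for $a<1$. Thus $z$ is a gate, and the last term gives $\liminf J_p/T\ge v_p$.

The only term with an offset is $\operatorname{sp}(\Sigma-T)$. Deleting it proves the relaxed statement. ∎

### A.2 Proof of Theorem 1

**Degree zero.** Eq. (2) gives $J_0=V(\mathbf 1/k)\le kJ^*$. Conversely, the costs $c_i=ke_i$ have $v_0=1$, even with the relaxed constraint, and $v^*=1/k$.

**Degree one.** Write $m=\min_i\alpha_i$. By Eq. (1),
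$$w_k:=\mathbb E\min\{1,(k+1)m\}=(k+1)\int_0^{1/(k+1)}(1-kt)^{k-1}dt=\frac{k+1}{k^2}\big(1-(k+1)^{-k}\big).$$
By Lemma 1(a) and Eq. (1), Algorithm 1 has objective at most $v=\frac1k\sum_jV(a^{(j)})$. Averaging $V$ over coordinate permutations preserves $v$, $\mathbb EV(\alpha)$, concavity, monotonicity and homogeneity. We may therefore assume $V(a^{(j)})=v$ for all $j$.

Concavity now gives $V(\mathbf 1+\gamma)\ge(k+1)v$ for every $\gamma\in\Delta$. There are two cases.

- If $m\ge1/(k+1)$, then $\alpha=(\mathbf 1+\gamma)/(k+1)$ for some $\gamma\in\Delta$, so $V(\alpha)\ge v$.
- Otherwise $\alpha-m\mathbf 1$ is nonnegative with total mass $1-km>m$. So $\alpha\ge m(\mathbf 1+\gamma)$ for some $\gamma\in\Delta$, and $V(\alpha)\ge(k+1)mv$.

Hence $J^*\ge w_kv$, and $\rho(k,1)\le1/w_k$.

For the converse, take $c_0=\mathbf 1$ and $c_i=(k+1)e_i$, so that $v^*=w_k$. A nonnegative affine function on $\Delta$ has the form $q=\sum_jq(e_j)\alpha_j$ with $q(e_j)\ge0$. Eq. (1) then gives $(k+1)\mathbb E[\alpha_iq]\ge\mathbb Eq$. Therefore $v_1\ge1$, even with the relaxed constraint, and Lemma 1(b) applies. ∎

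### A.3 Proof of the Upper Bound in Theorem 2

We use two classical facts. Suppose an entire function $F$ on $\mathbb C^n$ has *type* at most $b$, meaning $|F(z)|=O(e^{b'|z|})$ for all $b'>b$. Suppose also that $|F|\le1$ on $\mathbb R^n$. Then $|F(z)|\le e^{b|\operatorname{Im}z|}$ (Phragmén–Lindelöf), and the Fourier transform of $F$ is supported in the closed ball of radius $b$ (Paley–Wiener–Schwartz).

**Readings.** Let $\operatorname{sinc}t=\sin t/t$, and let $\omega(t)\propto\operatorname{sinc}^{10}(t/2)$ have integral one. Its type is $5<2\pi$, so Poisson summation gives $\sum_{\nu\in\mathbb Z}\omega(t-\nu)=1$. A *reading of $u\ge0$ at resolution $h$* is the number $|\nu|h$, where $\nu$ is drawn with probability $\omega(u/h-\nu)$. It satisfies
$$\Pr\big(\big||\nu|h-u\big|\ge zh\big)\le C(1+z)^{-9}\qquad(z\ge0).\tag{3}$$
The probability of each reading is an even entire function of $u$, of type at most $5/h$.

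**Measuring one weight.** Put $G(v)=1-(1-\operatorname{sinc}^8v)^2$. This function is even, has type $16$, and satisfies
$$0\le G(2v)\le G(v)\le1,\qquad1-G(v)\le2v^4,\qquad G(v)\le2v^{-8}.$$
Fix an integer $L\ge0$ and a precision $\epsilon\in(0,1]$, and put $\eta=4^{-L}$. Given $X=u^2$, draw a level $\Lambda\in\{0,\dots,L\}$ with $\Pr(\Lambda\ge\ell)=G(2^\ell u)$ for $1\le\ell\le L$. Then read $u$ at resolution $\epsilon2^{-\Lambda}$ and report
$$Y=\big(\Lambda,\min(|\nu|,\lceil\epsilon^{-2}\rceil)\big).$$
The *standard law* of $(X,Y)$ is the one in which $X$ is standard exponential.

**Lemma 2.** *There are absolute constants $C_1\ge1$ and $\epsilon_0=C_1^{-1/2}$ with the following property. Let $\epsilon\le\epsilon_0$ and $\delta=C_1\epsilon^2$. Suppose the law of $(X,Y)$ has density in $[1/3,3]$ relative to the standard law. Then every nonnegative, nondecreasing, concave $v$ satisfies*
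$$\mathbb E\,v(\mathbb E[X|Y])\le\mathbb E\,v((1+\delta)X+\delta\eta).$$

*Proof.* On $(0,\infty)$, such a $v$ is a nonnegative mixture of $1$, $x$ and the functions $\min(x,t)$. Only $\min(x,t)$ with $t>\delta\eta$ needs an argument. Put $\tau=\sqrt t$ and $\bar t=\min(t,1)$.

Any rule that guesses from $Y$ whether $X$ is above or below $t$ gives
$$\mathbb E\min(\mathbb E[X|Y],t)\le\mathbb E\min(X,t)+\sum_\ell E_\ell,\qquad E_\ell=\mathbb E\big[|X-t|;\ \Lambda=\ell,\text{ wrong guess}\big].$$
We exhibit a rule with
$$\sum_\ell E_\ell\le C\epsilon^2\,\bar t(\bar t+\eta).\tag{4}$$
At the cost of a factor $3$, we compute under the standard law. At level $\ell$, write $a=2^\ell\tau$ and $h=\epsilon2^{-\ell}$.

*Case $a<\epsilon$.* Guess "above". Here $t<1$ and $\ell<L$. For $u<\tau$, level $\ell$ has probability at most $1-G(2^{\ell+1}u)\le32a^4$. So $E_\ell\le32a^4t^2$, and these terms sum to at most $C\epsilon^4\bar t^2$.

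*Case $a\ge1/\epsilon$.* Guess "below". For $\ell\ge1$,
$$E_\ell\le e^{-t}\int_t^\infty2\cdot2^{-8\ell}x^{-3}dx=a^{-8}t^2e^{-t},$$
and these terms sum to at most $C\epsilon^8\bar t^2$. For $\ell=0$ we have $t\ge\epsilon^{-2}$, so $E_0\le e^{-t}\le\epsilon^2\bar t^2$.

*Case $\epsilon\le a<1/\epsilon$.* Guess "above" exactly when $|\nu|h\ge\tau$. This is determined by $Y$, because $\tau/h<\epsilon^{-2}$. Put $z=1+|u-\tau|/h$. By Eq. (3), the guess is wrong with conditional probability at most $Cz^{-9}$. Also $\int z^{-2}du\le2h$.

If $t>1$, then $|x-t|e^{-x}dx\le hz(2u+z)\,2ue^{-u^2}du\le Chz^2du$. Hence $E_\ell\le Ch^2$, and the sum is at most $C\epsilon^2$.

If $t\le1$, use $h\le\tau$ to get $u\le\tau z$ and $|x-t|\,dx\le4\tau^2hz^3du$. Thus
$$E_\ell\le C\tau^2h^2=C\epsilon^2t^2a^{-2}.$$
For $\ell=L$ this is $C\epsilon^2t\eta$. For $\ell<L$ the level has probability at most $32a^4z^4$, so also $E_\ell\le C\epsilon^2t^2a^2$. Since $\sum_\ell\min(a^2,a^{-2})\le C$, Eq. (4) follows.

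Finally, the difference $\min((1+\delta)X+\delta\eta,t)-\min(X,t)$ is nonnegative. The event $\bar t/4\le X\le\bar t/2$ has probability at least $c\bar t$. On this event the difference is at least
$$\min\{\delta(\bar t/4+\eta),\,t/2\}\ge\delta(\bar t+\eta)/4,$$
because $\delta\le1$ and $t>\delta\eta$. For $C_1$ large enough, its expectation exceeds the right side of Eq. (4). ∎

**Step 1: Measuring all weights.** Put $f=M/k$ and $\epsilon=\epsilon_0\min(1,\sqrt\lambda)$, and choose $L$ with $M\le4^L<4M$. Note that $M/\epsilon^2=k/(\epsilon_0^2\lambda)$.

Let $X=R\alpha$ have independent exponential coordinates, and write $\bar V=\mathbb EV(X)=kJ^*$. Include each index in a set $S$ independently with probability $f$. Measure each $X_i$ with $i\in S$, independently, and let $\hat X$ be the posterior mean of $X$.

For any independent coordinates with densities between $e^{-x}/3$ and $3e^{-x}$,
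$$\mathbb EV(X+a\mathbf 1)\le(1+9ka)\,\mathbb EV(X)\qquad(a\ge0).\tag{5}$$
Indeed, $V(X+a\mathbf 1)\le V(X)+a\sum_i\partial_iV(X)$ almost surely. Each coordinate section $v$ of $V$ has $\int_0^\infty v'e^{-x}\le\int_0^\infty ve^{-x}$, so $\mathbb E\,\partial_iV\le9\,\mathbb EV$.

If $\lambda\le1$, then $f=1$ and $k\eta\le1$. Applying Lemma 2 one coordinate at a time, and then Eq. (5), gives
$$\mathbb EV(\hat X)\le(1+\delta)(1+9\delta)\,\mathbb EV(X).\tag{6}$$

If $\lambda>1$, then $f=1/\lambda$. Let $Z_i=X_i$ for $i\in S$ and $Z_i=1$ otherwise. Checking $t<1$ and $t\ge1$ separately shows $\Pr(Z_i>t)\le e^{-ft/2}$. So $Z_i$ is stochastically dominated by $2X_i/f$. Lemma 2, Eq. (5) and $kf\eta\le1$ now give
$$\mathbb EV(\hat X)\le\mathbb EV(2Z+\eta\mathbf 1)\le\mathbb EV(4X/f+\eta\mathbf 1)\le13\lambda\bar V.$$

Call $\sum_iX_i\mathcal L_i(\theta)-V(X)\ge0$ the *regret* of $\theta$. In both cases, choosing $\theta$ optimal for $\hat X$ has expected regret at most $C\lambda\bar V$.

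**Step 2: Imposing a budget.** Let $K=\sum_{i\in S}4^{\Lambda_i-L}$. We have $\mathbb E4^\Lambda\le1+L\int_0^\infty G(\sqrt x)\,dx\le1+2L$. Since $e^z\le1+2z$ on $[0,1]$, it follows that $\mathbb Ee^K\le e^{2+4L}$. With $K_0=2+4L+6\log M\le C\log(2M)$, this reads
$$\mathbb Ee^{K-K_0}\le M^{-6}.\tag{7}$$
Draw all levels first. If $K\le K_0$, proceed as in Step 1. If $K>K_0$, change the procedure as follows.

*When $\lambda\ge k^{-2}$,* report a single symbol $\bot$ and use a model optimal for $\mathbf 1$. By Cauchy–Schwarz and Eqs. (2) and (7), this adds expected regret at most
$$\max_i\mathbb E[X_i;K>K_0]\,V(\mathbf 1)\le\sqrt2M^{-3}k\bar V\le\sqrt2\lambda\bar V.$$

*When $\lambda<k^{-2}$,* take the readings with precision $k\epsilon\le\epsilon_0$. Use the model that is optimal for the posterior mean under the law tilted by $e^K$. This is a product law whose factors satisfy the hypothesis of Lemma 2. By Eq. (6) and Jensen's inequality, the expected regret under the tilted law is at most $Ck^2\epsilon^2V(3\cdot\mathbf 1)\le Ck^3\lambda\bar V$. Regret is nonnegative and $1_{K>K_0}\le e^{K-K_0}$. So by Eq. (7), this adds at most $Ck^{-3}\lambda\bar V$ under the original law.

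The total expected regret is still at most $C\lambda\bar V$. By Markov's inequality and $\mathbb E[1/R]=1/(k-1)$, the event
$$k/8\le R\le4k,\qquad|S|\le4M$$
has probability at least $1/4$. Fix $(R,S)$ in this event with conditional expected regret at most $C\lambda\bar V$. The pair is independent of $\alpha$, and regret scales linearly in $R$. The resulting outcome probabilities $Q_y(\alpha)$ therefore satisfy
$$\sum_yV(\mathbb E[\alpha Q_y])\le(1+C\lambda)J^*.\tag{8}$$
Their number $N$ satisfies
$$\log N\le1+4M\log\big((L+1)(\epsilon^{-2}+2)\big)\le CM\sqrt{\log(2M)}/\epsilon\le CD.$$

**Step 3: Passing to polynomials.** For $y\ne\bot$, we have $Q_y(\alpha)=\prod_{i\in S}g_i(\sqrt{R\alpha_i})$. Each $g_i$ is even, entire and bounded by one on $\mathbb R$. Its type is at most $37\cdot2^{\Lambda_i}/\epsilon'$, where $\epsilon'\in\{\epsilon,k\epsilon\}$ is the precision used for $y$. So $Q_y$ is entire. For $\alpha\in\Delta$ and complex $|\zeta|\le2$, Cauchy–Schwarz gives
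$$|Q_y(\zeta\alpha)|\le\exp\big(37\sqrt{2R4^LK}/\epsilon'\big)\le e^{CD}.$$
Here we used $K\le K_0$ if $\epsilon'=\epsilon$, and $K\le k$ otherwise. By Cauchy's estimate in $\zeta$, the degree-$p$ Taylor polynomial $P_y$ of $Q_y$ has error at most $\xi=e^{CD}2^{-p}$ on $\Delta$.

For one outcome, namely $\bot$ if it is used, define $P_y$ instead as one minus the sum of the others. All errors are then at most $N\xi$. Hence
$$q_y=\frac{P_y+N\xi}{1+N^2\xi}$$
is a gate with $q_y\le Q_y+\gamma^3$, where $\gamma=(2N\xi)^{1/3}$. Since $D\ge1$ and $\log(k^2/\min(1,\lambda))\le CD$, some $p\le CD$ makes $2Nk^2\gamma\le\min(1,\lambda)$.

Suppose $\mathbb EQ_y\ge\gamma$. The density of $\alpha_i$ is at most $k$, so $\mathbb E[\alpha_iQ_y]\ge\gamma^2/(2k)$ for every $i$. Then $V(\mathbb E[\alpha q_y])\le(1+2k\gamma)V(\mathbb E[\alpha Q_y])$. If instead $\mathbb EQ_y<\gamma$, then $V(\mathbb E[\alpha q_y])\le2\gamma V(\mathbf 1)\le2\gamma k^2J^*$.

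Lemma 1(a) and Eq. (8) now give $J_p\le(1+C\lambda)J^*$. Replacing $\lambda$ by $\lambda/C$ changes $D$ by at most a constant factor. ∎

### A.4 Proof of the Lower Bound in Theorem 2

Suppose $J_p\le(1+\lambda)J^*$ for all the instances of Lemma 1(b). Then $v_p\le(1+\lambda)v^*$ for every finite family of costs.

**Step 0: Bounded $k$.** Weighting the law of $\alpha$ by a gate polynomial gives $\alpha_1$ a polynomial density of degree at most $p+k-2$. By expansion in Legendre polynomials, a probability density of degree $m$ on $[0,1]$ is at most $\sum_{l\le m}(2l+1)=(m+1)^2$. Hence $\mathbb E[\alpha_1q_y]\ge t\,\mathbb Eq_y$, where $t=1/(2(p+k)^2)$.

The two costs $t\mathbf 1$ and $e_1$ therefore have $v_p\ge t$ and $v^*\le t-t^2/2$. Thus $\lambda\ge t/2$, and $k(1+p)\ge p+k\ge1/(2\sqrt\lambda)$. This proves the claim for $k$ below any absolute constant. From now on $k$ is sufficiently large, and so $M\ge\log^3k$.

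**Step 1: A multiscale instance.** Let $n=\lfloor\frac14\log_2M\rfloor$, and put $m_j=2^j$ for $0\le j<n$. An *action* consists of disjoint sets $S_j\subset\{1,\dots,k-1\}$ with $|S_j|=m_j$, together with a number $g_i>0$ for each selected index. Write
$$\operatorname{avg}=\frac1n\sum_j\frac1{m_j}\sum_{i\in S_j},\qquad a_i=k^2\alpha_i/m_j\quad(i\in S_j).$$
The cost of the action is
$$\operatorname{avg}\Big(a_i+\frac{a_i}{g_i}+g_i\Big)=\operatorname{avg}\Big(a_i+2\sqrt{a_i}+\frac{(\sqrt{a_i}-g_i)^2}{g_i}\Big).$$
On $\Delta$ this is a linear function with positive coefficients. Its infimum over actions has mean $v=\mathbb E\min_{(S_j)}\operatorname{avg}(a_i+2\sqrt{a_i})>0$.

For $m\le k/2$, the $m$-th smallest of $\alpha_1,\dots,\alpha_{k-1}$ has mean $\frac1k\sum_{l=1}^m\frac1{k-l}\le2m/k^2$. Assigning ranks $2^j,\dots,2^{j+1}-1$ to $S_j$ gives $\mathbb Ea_i\le4$, so $v\le8$.

By dominated convergence, finite sets of actions with rational $g_i$ have $v^*$ arbitrarily close to $v$. So some gate $(q_y)$ of degree $p$, indexed by actions, has expected cost at most $(1+2\lambda)v$. Draw $\alpha$, then $y$ from this gate, then a uniform $j$ and a uniform $i\in S_j$. We obtain
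$$\mathbb Ea_i\le8(1+2\lambda),\qquad\mathbb Eg_i\le8(1+2\lambda),\qquad\mathbb E\frac{(\sqrt{a_i}-g_i)^2}{g_i}\le16\lambda.$$
For $\Gamma\ge1$, put $\gamma_i=g_i$ if $\lambda\le1$ and $g_i\le\Gamma$, and put $\gamma_i=0$ otherwise. Markov's inequality gives
$$\Pr\big(|\sqrt{a_i}-\gamma_i|>\Gamma\sqrt\lambda\big)\le40/\Gamma.\tag{9}$$

**Step 2: A band-limited observation.** Let $x\in\mathbb R^k$ have independent coordinates with density $|t|e^{-t^2}$, so that the $x_i^2$ are exponential. Define
$$\Psi=\sin^2\frac{\pi|x|}{2\sqrt k},\qquad\alpha(x)=\frac{\Psi}{|x|^2}(x_1^2,\dots,x_k^2)+(1-\Psi)e_k\in\Delta.$$
The coordinates of $\alpha(x)$ extend to entire functions of type at most $\pi/\sqrt k$.

Draw $y$ with probability $q_y(\alpha(x))$. Independently given $x$, take a reading $\hat s$ of $|x|$ at resolution $\sqrt\lambda$. The probability $Q_o(x)$ of an outcome $o=(y,\hat s)$ has Fourier support in the ball of radius
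$$\beta=\pi p/\sqrt k+5/\sqrt\lambda.$$

Given $|x|$, the vector $\alpha(x)$ is uniform on a copy of $\Delta$ scaled by $\Psi$. Its density relative to the uniform law is thus at most $\Psi^{1-k}$. Also $\mathbb E(|x|-\sqrt k)^2\le\operatorname{Var}(|x|^2)/k=1$. So $\big||x|-\sqrt k\big|\le100$ except with probability $10^{-4}$, and on this event $\Psi^{1-k}\le C$.

By Eqs. (3) and (9), we can fix an absolute $\Gamma$ such that, with probability at least $1-10^{-3}$,
$$\big||x|-\sqrt k\big|\le100,\qquad\big|\hat s-|x|\big|\le\Gamma\sqrt\lambda,\qquad|\sqrt{a_i}-\gamma_i|\le\Gamma\sqrt\lambda.\tag{10}$$

For $i<k$ we have $|x_i|=\phi(|x|)\sqrt{m_ja_i}/k$, where $\phi(s)=s/|\sin(\pi s/(2\sqrt k))|$. For large $k$, the function $\phi$ is $2$-Lipschitz and at most $2\sqrt k$ within distance $100+\Gamma$ of $\sqrt k$.

Define the estimate $u_i=\phi(\hat s)\sqrt{m_j}\,\gamma_i/k$, replacing it by zero if it is undefined or exceeds one. It depends only on $o$ and $i$. Recall that $\gamma_i\le\Gamma$, and that $\gamma_i=0$ when $\lambda>1$. Under Eq. (10), a nonzero estimate is therefore at most $2\Gamma\sqrt{m_j/k}\le1$ and is not replaced, and
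$$\big||x_i|-u_i\big|\le\frac{\sqrt{m_j}}k\big(2\Gamma\sqrt{k\lambda}+2\Gamma^2\sqrt\lambda\big)\le\sigma_j:=3\Gamma\sqrt{\lambda m_j/k}.\tag{11}$$
Since $\lambda/k\le1/M$ and $m_j\le M^{1/4}$, we have $\sigma_j\le3\Gamma M^{-3/8}=o(1/\log k)$.

**Step 3: Two witnesses.** We use the following duality. Let $\mathcal F$ be a subspace of $L^1(\mu)$, and suppose $\int_E|F|\,d\mu\le\frac12\int|F|\,d\mu$ for all $F\in\mathcal F$. Then some function $h$ satisfies $|h|\le1$, equals one on $E$, and is orthogonal to $\mathcal F$. Indeed, $F|_{E^c}\mapsto-\int_EF\,d\mu$ is a well-defined functional of norm at most one, and Hahn–Banach extends it to $L^1(E^c)$.

*On the line.* Let $\mu$ have density $|t|\big(e^{-t^2}+k^{-2}\min(1,t^{-4})\big)$. Its mass is $1+2k^{-2}$. Put $b_j=e^{-4}/(32\sigma_j)$. Let $\mathcal F$ be the span of $\cos\xi t$ and $\sin\xi t$ for $|\xi|\le b_j$.

For $|u|\le1$ and $\kappa=2\lceil\log k\rceil$, set $\chi(t)=\operatorname{sinc}^\kappa(b_j(t-u)/\kappa)$. For large $k$ we have $b_j\ge2e\kappa$, and so:

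- $\chi\ge1/2$ when $|t-u|\le\sigma_j$;
- $\chi\le e^4e^{-t^2}$ when $|t|\le2$;
- $\chi\le(2\kappa/(b_j|t|))^\kappa\le k^{-2}t^{-4}$ when $|t|>2$.

For $F\in\mathcal F$, the integrable function $U=tF\chi$ has Fourier support in $[-2b_j,2b_j]$. Fourier inversion gives $\|U\|_\infty\le b_j\|U\|_1\le e^4b_j\int|F|\,d\mu$. Consequently
$$\int_{|t-u|\le\sigma_j}|F|\,d\mu\le8\sigma_j\|U\|_\infty\le\tfrac14\int|F|\,d\mu.$$
Apply this at $u=\pm u_i$. For each outcome and each $i\in S_j$, duality yields $h_i$ with $|h_i|\le1$ that equals one wherever $\big||t|-u_i\big|\le\sigma_j$. The Fourier transform of $h_i\mu$ vanishes on $[-b_j,b_j]$.

*On the cube.* On $\{\pm1\}^m$ with uniform measure, let $\mathcal F$ be the polynomials of degree at most $m/20$. Let $E$ be the set of points with at most $m/20$ negative entries. Both $\dim\mathcal F$ and $|E|$ equal $N_m=\sum_{l\le m/20}\binom ml$.

Every Fourier coefficient of $F\in\mathcal F$ is at most $\mathbb E|F|$ in absolute value, so $\mathbb E[|F|1_E]\le N_m^22^{-m}\mathbb E|F|$. Moreover $N_m^2\le2^{m-1}$, since $N_m=1$ for $m<20$ and $N_m\le2^{0.29m}$ by the entropy bound.

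Duality and multilinear extension give $H_m:[-1,1]^m\to[-1,1]$ that equals one on $E$ and has only monomials of degree greater than $m/20$. Round each $z_i$ independently to a sign with mean $z_i$. Markov's inequality for the number of negative signs gives
$$1-H_m(z)\le\frac{20}m\sum_i(1-z_i).\tag{12}$$

**Step 4: Adding the scales.** For each outcome $o$, define
$$\Phi_o(x)=H_n\Big(\big(H_{m_j}((h_i(x_i))_{i\in S_j})\big)_{0\le j<n}\Big).$$
By Eq. (12), $1-\Phi_o\le800\operatorname{avg}1\{\text{Eq. (11) fails}\}$, and always $0\le1-\Phi_o\le2$. The measure $\mu^{\otimes k}$ is the law of $x$ plus a positive measure of mass $(1+2k^{-2})^k-1$. For large $k$, therefore,
$$\sum_o\int Q_o(1-\Phi_o)\,d\mu^{\otimes k}\le0.8+2\big((1+2k^{-2})^k-1\big)<1\le\sum_o\int Q_o\,d\mu^{\otimes k}.$$
So $\int Q_o\Phi_o\,d\mu^{\otimes k}\ne0$ for some $o$.

Expand this $\Phi_o$ into monomials $\prod_{i\in I}h_i(x_i)$. No variable repeats, because the $S_j$ are disjoint. Each $I$ contains more than $m_j/20$ elements of $S_j$ for more than $n/20$ values of $j$. The Fourier transform of such a monomial times $\mu^{\otimes k}$ vanishes unless $|\xi_i|>b_j$ for all $j$ and all $i\in I\cap S_j$.

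The quantity $m_jb_j^2$ is the same absolute multiple of $k/\lambda$ for every $j$. Hence the Fourier transform of $\Phi_o\mu^{\otimes k}$ vanishes on the ball of radius $c\sqrt{nk/\lambda}$.

If $\beta$ were smaller than this radius, we could write $Q_o=Q_o*\varphi$ for an even Schwartz function $\varphi$ with Fourier support inside that ball. Fubini's theorem would then make the integral zero. Therefore
$$\frac{\pi p}{\sqrt k}+\frac5{\sqrt\lambda}\ge c\sqrt{\frac{nk}\lambda}.$$
For large $k$, the second term on the left is at most half the right side, and $n\ge c\log(2M)$. Thus $p\ge cD$. ∎
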